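\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[1]{\langle#1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\title{\LARGE\bf A short proof of self-triggered practical stabilization
under measurement noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input-affine systems with box-constrained inputs and a smooth control
Lyapunov function are considered. Schmidt, Osinenko and Streif gave an
explicit sensor accuracy and a self-triggered sampling rule under which
such a system is driven into a prescribed target ball and kept there.
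This note proves their theorem by a short argument that treats any number
of inputs at once. Their state-dependent error bound is identified as the
maximum of a single quotient, which removes the case analysis. One
comparison argument then gives boundedness, convergence and a bound on the
entrance time. The accuracy threshold and the sampling rule keep their
original form. Two repairs of the printed statement are made: the
constants are computed on a set that contains the target ball, and for
three or more inputs the error bound takes every subset of inputs into
account. Two examples show that the statement fails without these repairs.
\end{abstract}

\begin{keywords}
Control Lyapunov function, measurement noise, input constraints,
self-triggered control
\end{keywords}

\section{Introduction}\label{sec:intro}

A sampled controller acts on information that is both inexact and old.
Its input must therefore be suitable for every state that is compatible
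with the last measurement. How large this set of states may grow decides
how accurate the sensor has to be and when it has to be read again.

Robustness of sampled feedback to small measurement errors is studied in
\cite{Sontag1999a,Sontag1999b}. Self-triggered schemes, which fix the next
sampling instant in advance, are developed for nonlinear systems in
\cite{Anta2010} and, on the basis of a control Lyapunov function (CLF), in
\cite{Proskurnikov2020}. For control barrier functions, Dean et al.\
\cite{Dean2020} absorb the measurement error in a Lipschitz margin and
derive a maximal admissible error for unconstrained inputs. Breeden et al.\
\cite{Breeden2021} use a margin of the same kind for the motion between
samples. Tan et al.\ \cite{Tan2026} replace such margins by a less
conservative robust optimization problem.

The closest work, and the source of the result proved here, is by Schmidt,
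Osinenko and Streif \cite{Schmidt2025}. For input-affine systems with box
constraints and a smooth CLF, they compute a tolerable error $\bar\eps$ at
each state and derive a sampling rule from it. Their main theorem
\cite[Thm.~2]{Schmidt2025} asserts practical stabilization whenever the
sensor error is below an explicit threshold and the chosen radii are
compatible with it. Its proof rests on a five-part analysis of sign
patterns and numbers of inputs, which is only sketched beyond three inputs.
A second case analysis bounds $\bar\eps$ from below. The trajectory is then
followed through an approach phase and a phase near the origin. No other
proof is known to the author.

This note shortens that chain in two ways. First, $\bar\eps$ is shown to be
the maximum over the input box of the decay margin divided by its Lipschitz
constant. A maximizer is then an admissible input, and inserting the
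nominal feedback gives the lower bound. Thus both case analyses disappear.
Second, the closed loop is analyzed at a single instant, the first at which
the CLF would exceed a given function of time. This treats both phases
together and also proves that the state stays in the set on which the
constants are valid.

The tools are classical. The Lipschitz margin is that of
\cite{Dean2020,Schmidt2025}. The treatment of the quotient is the
parametric method of fractional programming \cite{Jagannathan1966,
Dinkelbach1967}, and its minimizer is the bang-off-bang input known from
minimum-fuel control \cite{Athans1966}. The comparison argument is the usual
one for ultimate boundedness \cite{Khalil2002}. What is contributed is the
identity in Lemma~\ref{lem:quotient} and the resulting proof. It uses no
result of the cited works, only basic facts on ordinary differential
equations.

The statement printed in \cite{Schmidt2025} needs two repairs. Its
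constants must be valid on the target ball, which is automatic unless that
ball is larger than the overshoot ball. For three or more inputs, the list
of terms that defines $\bar\eps$ must be completed. Otherwise the
hypotheses and constants are those of \cite{Schmidt2025}.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:error}
computes the tolerable error, and Section~\ref{sec:time} states and proves
the theorem. Section~\ref{sec:case} shows why the repairs are needed, and
Section~\ref{sec:concl} concludes.

Notation: $\norm{\cdot}$ is the Euclidean norm, $\ball_\rho(y)$ is the
closed ball with center $y$ and radius $\rho$, and
$\ball_\rho:=\ball_\rho(0)$. The right derivative with respect to time is
$D^+$.

\section{Problem description}\label{sec:problem}

The plant is
\begin{equation}\label{eq:system}
 \dot x=F(x,u):=f(x)+\sum_{i=1}^m g_i(x)u_i,\quad x(0)=x_0,
\end{equation}
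with $f,g_i\in C^1(\R^n,\R^n)$. Its input lies in a box
$\U=\prod_{i=1}^m[u_{i,\min},u_{i,\max}]$ that contains $0$. At instants
$0=t_0<t_1<\dots$, a sensor returns values $\hat x_k$ with
$\norm{\hat x_k-x(t_k)}\le\eps$. The errors are otherwise arbitrary.

\begin{asm}\label{asm:clf}
There are $V\in C^2(\R^n)$, $\alpha_1,\alpha_2\in\mathcal K_\infty$, a
$C^1$ feedback $\kappa:\R^n\to\U$, and positive definite $C^1$ functions
$\tilde w\le w$ such that, for all $x$,
\begin{gather*}
 \alpha_1(\norm x)\le V(x)\le\alpha_2(\norm x),\\
 \scal{\nabla V(x),F(x,\kappa(x))}\le-w(x).
\end{gather*}
\end{asm}

The function $\tilde w$ is the relaxed decay rate. Given a target radius
$r>0$, define the triggering radius and the overshoot radius by
\begin{equation*}
 \tilde r:=\alpha_2^{-1}(\alpha_1(r)),\quad
 \hat R^\star:=\alpha_1^{-1}\Big(\max_{\norm x\le\norm{\hat x_0}+2\eps}V(x)\Big).
\end{equation*}
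All constants are computed on
\begin{equation}\label{eq:V}
 \V:=\ball_R,\quad R:=\max\{\hat R^\star,r\}.
\end{equation}
Note that $\tilde r\le r\le R$ and $V(x_0)\le\alpha_1(R)$. In
\cite{Schmidt2025}, $R=\hat R^\star$. The two choices agree if
$r\le\hat R^\star$; the maximum in \eqref{eq:V} is the first repair.

Let $\bar F>0$ and $\bar F_0>0$ bound $\norm{F(x,u)}$ on $\V\times\U$ and
$\norm{F(x,0)}$ on $\V$, respectively. In \cite{Schmidt2025} they are the
suprema. Finally, fix a core radius $r^\star\in[0,\tilde r)$. The task is to
find inputs and sampling instants, based on the measurements alone, that
keep the state in $\ball_r$ from some finite time on.

\section{Computation of the tolerable error}\label{sec:error}

\subsection{Decay near a measurement}

Put $\beta_0:=\scal{\nabla V,f}+\tilde w$ and
$\beta_i:=\scal{\nabla V,g_i}$ for $i=1,\dots,m$. The input $u$ makes $V$
decay at rate $\tilde w$ at the state $x$ exactly when
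\begin{equation*}
 \varphi(u,x):=\beta_0(x)+\sum_{i=1}^m\beta_i(x)u_i\le0.
\end{equation*}
Each $\beta_i$ is $C^1$ and hence has a Lipschitz constant $L_i>0$ on $\V$.
With
\begin{equation*}
 L(u):=L_0+\sum_{i=1}^mL_i\abs{u_i},\quad
 Q(u,y):=\frac{-\varphi(u,y)}{L(u)},
\end{equation*}
the triangle inequality gives, for $x,y\in\V$,
\begin{equation}\label{eq:lip}
 \begin{split}
 \varphi(u,x)&\le\varphi(u,y)+L(u)\norm{x-y}\\
 &=L(u)\big(\norm{x-y}-Q(u,y)\big).
 \end{split}
\end{equation}
So $u$ produces the required decay within distance $Q(u,y)$ of $y$. The
accuracy threshold of \cite{Schmidt2025} is
\begin{equation}\label{eq:epsmin}
 \eps_{\min}:=\frac{\bar w}{2\bar L},\quad
 \bar w:=\inf_{x\in\V\setminus\ball_{r^\star}}\big(w(x)-\tilde w(x)\big),
\end{equation}
where
\begin{equation*}
 \bar L:=\max_{u\in\U}L(u)
 =L_0+\sum_{i=1}^mL_i\max\{\abs{u_{i,\min}},u_{i,\max}\}.
\end{equation*}

\subsection{The tolerable error as a single maximum}

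Fix $y\in\V$ and let $N:=\{i\ge1:\beta_i(y)\ne0\}$. For $S\subseteq N$,
define $u^S\in\U$ by
\begin{equation*}
 u^S_i:=\begin{cases}
 u_{i,\min},&i\in S,\ \beta_i(y)>0,\\
 u_{i,\max},&i\in S,\ \beta_i(y)<0,\\
 0,&i\notin S.
 \end{cases}
\end{equation*}
With $\min\emptyset:=\infty$, the tolerable error is
\begin{equation}\label{eq:bareps}
 \bar\eps(y):=\max_{S\subseteq N}\
 \min\Big\{Q(u^S,y),\ \min_{i\in S}\frac{\abs{\beta_i(y)}}{L_i}\Big\}.
\end{equation}
This is the formula of \cite{Schmidt2025} with all subsets admitted.
Remark~\ref{rem:dictionary} gives the exact correspondence.

\begin{lem}\label{lem:quotient}
Under Assumption~\ref{asm:clf}, every $y\in\V$ satisfies
\begin{equation}\label{eq:quotient}
 \bar\eps(y)=\max_{u\in\U}Q(u,y)\ge\frac{w(y)-\tilde w(y)}{\bar L}.
\end{equation}
\end{lem}

\begin{proof}
Let $v$ maximize $Q(\cdot,y)$ on $\U$ and put $\rho:=Q(v,y)$. Since
$-\varphi(\kappa(y),y)\ge w(y)-\tilde w(y)\ge0$,
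\begin{equation*}
 \rho\ge Q(\kappa(y),y)\ge\big(w(y)-\tilde w(y)\big)/\bar L\ge0.
\end{equation*}
Every term in \eqref{eq:bareps} is at most $Q(u^S,y)\le\rho$, so
$\bar\eps(y)\le\rho$.

For the converse, take $S:=\{i\ge1:\abs{\beta_i(y)}>\rho L_i\}$. On
$[u_{i,\min},u_{i,\max}]$, the function
$s\mapsto\beta_i(y)s+\rho L_i\abs s$ is minimal at $u^S_i$. Indeed, for
$i\notin S$ it is nonnegative and vanishes at $0$, and for $i\in S$ both of
its slopes have the sign of $\beta_i(y)$. Summing over $i$ yields
\begin{equation*}
 \varphi(u^S,y)+\rho L(u^S)\le\varphi(v,y)+\rho L(v)=0,
\end{equation*}
that is, $Q(u^S,y)\ge\rho$. By the choice of $S$, the term of $S$ in
\eqref{eq:bareps} is therefore at least $\rho$.
\end{proof}

Let $u^\star(y)$ be any maximizer in \eqref{eq:quotient}. The proof shows
that one can be found among at most $m+1$ inputs $u^S$, by adding the
indices in $N$ in order of decreasing $\abs{\beta_i(y)}/L_i$.

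\begin{rem}\label{rem:dictionary}
In the proof of \cite[Thm.~1]{Schmidt2025}, $\abs{\beta_i}/L_i$ is called
$E_i$. The terms of \eqref{eq:bareps} are called $\bar\eps_0$ for
$S=\emptyset$, $\bar E_{0i}$ for $S=\{i\}$, $\bar E_{0ij}$ for
$S=\{i,j\}$, and so on. For $m\le2$, the set $N$ is always kept there. Its
term is nonnegative, because
$\varphi(u^N,y)\le\varphi(\kappa(y),y)\le0$, and only nonpositive terms are
dropped. Hence the two definitions coincide for $m\le2$. For $m\ge3$, the
printed list omits further subsets, and restoring them is the second
repair. The printed value never exceeds \eqref{eq:bareps}.
\end{rem}

\section{Computation of the sampling instants}\label{sec:time}

The constants are only available on $\V$, so let $y_k$ be the point of $\V$
nearest to $\hat x_k$. This changes nothing if $\hat x_k\in\V$. Projection
onto a ball is nonexpansive, so
\begin{equation}\label{eq:proj}
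 x(t_k)\in\V\implies\norm{y_k-x(t_k)}\le\eps.
\end{equation}
The input $u_k$, held on $[t_k,t_{k+1})$, and the inter-execution time
$\delta_k$ of \cite{Schmidt2025} are
\begin{equation}\label{eq:law}
 (u_k,\delta_k):=\begin{cases}
 \Big(u^\star(y_k),\ \dfrac{\bar\eps(y_k)-2\eps}{\bar F}\Big),
   &\norm{y_k}>r^\star,\\[2ex]
 \Big(0,\ \dfrac{\tilde r-2\eps-r^\star}{\bar F_0}\Big),
   &\norm{y_k}\le r^\star.
 \end{cases}
\end{equation}

\begin{thm}\label{thm:main}
Let Assumption~\ref{asm:clf} hold, with $\V$, $\eps_{\min}$ and $\bar\eps$
given by \eqref{eq:V}, \eqref{eq:epsmin} and \eqref{eq:bareps}. Suppose
that
\begin{equation}\label{eq:hyp}
 \eps<\eps_{\min},\quad r^\star<\tilde r-2\eps.
\end{equation}
Then the $\delta_k$ have a positive lower bound. Apply \eqref{eq:law} with
$t_{k+1}=t_k+\delta_k$, or with any instants that satisfy
$0<t_{k+1}-t_k\le\delta_k$ and have no finite accumulation point. Then the
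solution of \eqref{eq:system} exists for all $t\ge0$, and
\begin{equation}\label{eq:bound}
 V(x(t))\le b(t):=\max\{\alpha_1(r),\,V(x_0)-\mu t\}
\end{equation}
for every $\mu$ with $0<\mu<\min_{\tilde r\le\norm x\le R}\tilde w(x)$. The
state reaches the set $\{V\le\alpha_1(r)\}\subseteq\ball_r$ by time
$V(x_0)/\mu$ and never leaves it.
\end{thm}

\begin{proof}
\textbf{Part 1:} Sampling instants.
If $\norm{y_k}>r^\star$, then $\bar\eps(y_k)\ge2\eps_{\min}$ by
\eqref{eq:quotient}, so $\delta_k\ge2(\eps_{\min}-\eps)/\bar F>0$.
Otherwise $\delta_k$ is a positive constant by \eqref{eq:hyp}. Thus the
instants do not accumulate, and the closed loop has a unique maximal
solution.

\textbf{Part 2:} Decay.
Let $\tau$ be a time such that $x([0,\tau])\subseteq\V$ and
$V(x(\tau))\ge\alpha_1(r)$. Then $\norm{x(\tau)}\ge\tilde r$. Choose $k$
with $t_k\le\tau<t_{k+1}$. If $\norm{y_k}\le r^\star$, then $u_k=0$, and
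\eqref{eq:proj} would give
\begin{equation}\label{eq:core}
 \norm{x(\tau)}<r^\star+\eps+\bar F_0\delta_k\le\tilde r.
\end{equation}
Hence $\norm{y_k}>r^\star$, and by \eqref{eq:proj} and \eqref{eq:quotient},
\begin{equation}\label{eq:outer}
 \norm{x(\tau)-y_k}\le\eps+\bar F\delta_k\le\bar\eps(y_k)=Q(u_k,y_k).
\end{equation}
Now \eqref{eq:lip} yields $\varphi(u_k,x(\tau))\le0$, so
\begin{equation}\label{eq:decay}
 D^+V(x(\tau))\le-\tilde w(x(\tau))<-\mu.
\end{equation}

\textbf{Part 3:} Comparison.
Suppose that \eqref{eq:bound} fails somewhere on the interval of existence,
and let $\tau$ be the infimum of the times at which it fails. Since
$V(x_0)\le b(0)$, continuity shows that \eqref{eq:bound} holds on
$[0,\tau]$, with equality at $\tau$. As
$\alpha_1(r)\le b\le\alpha_1(R)$, Part~2 applies at $\tau$ and gives
$D^+V(x(\tau))<-\mu\le D^+b(\tau)$. So \eqref{eq:bound} also holds just
after $\tau$, a contradiction.

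Consequently the solution stays in the compact set $\V$ and exists for all
$t\ge0$. By \eqref{eq:bound} it lies in $\{V\le\alpha_1(r)\}$ at time
$V(x_0)/\mu$, and by \eqref{eq:decay} it can never cross the level
$V=\alpha_1(r)$ upwards.
\end{proof}

\begin{rem}
Because shorter intervals are allowed, Theorem~\ref{thm:main} also covers
the times printed in \cite{Schmidt2025} for $m\ge3$, whenever they are
positive and do not accumulate. The input need not be held constant either.
For $\norm{y_k}>r^\star$, Part~2 works for every piecewise continuous,
right-continuous $u(t)\in\U$ with $\varphi(u(t),\cdot)\le0$ on
$\V\cap\ball_{\bar\eps(y_k)}(y_k)$.
\end{rem}

\begin{rem}
The estimates \eqref{eq:core} and \eqref{eq:outer} use only one of the two
$\eps$ in \eqref{eq:law}. If $2\eps$ is replaced by $\eps$ in
\eqref{eq:law} and \eqref{eq:hyp}, the same proof therefore works for all
$\eps<2\eps_{\min}$. The second $\eps$ serves another purpose in
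\cite{Schmidt2025}. For $\norm{y_k}>r^\star$ it gives
$\norm{y_{k+1}-y_k}\le2\eps+\bar F\delta_k=\bar\eps(y_k)$, so that $u_k$ is
still admissible at the next measurement.
\end{rem}

\begin{rem}
Remaining in the target ball is meant in the usual sense, from a finite
time on. It cannot be counted from the first visit to $\ball_r$ in general.
For instance, the asymptotically stable system $\dot x_1=-x_1+4x_2$,
$\dot x_2=-x_2$ with $g_i=0$ leaves $\ball_r$ at the point
$(r,r)/\sqrt2$.
\end{rem}

\section{Case study}\label{sec:case}

The following examples concern the two repairs and are not used in the
proof. Both are scalar, with $V(x)=x^2/2$,
$\alpha_1(s)=\alpha_2(s)=s^2/2$, $w(x)=x^2$ and $\tilde w(x)=x^2/2$. In
particular, $\tilde r=r$.

\subsection{First example with one input}

Let $\U=[-\pi,\pi]$ and
\begin{equation*}
 \dot x=(1+x^2)(\arctan x+u).
\end{equation*}
Assumption~\ref{asm:clf} holds with $\kappa(x)=-2\arctan x$, since
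$(1+x^2)\abs{\arctan x}\ge\abs x$. Take $\hat x_0=r^\star=1$, and compute
the constants on $\ball_{\hat R^\star}=\ball_{1+2\eps}$, as printed in
\cite{Schmidt2025}. They do not depend on $r$, and $\bar w=1/2$. Hence one
can fix a small $\eps>0$ such that \eqref{eq:hyp} holds for all large $r$.
The first interval $\delta_0=(r-2\eps-1)/\bar F_0$ tends to infinity with
$r$.

The initial states $1\pm\eps$ are both compatible with $\hat x_0$, so any
law based on the measurements gives them the same input on $[0,\delta_0)$.
The variable $\theta=\arctan x$ obeys $\dot\theta=\theta+u$. The difference
of the two values of $\theta$ thus grows like $e^t$, but it is less than
$\pi$ as long as both solutions exist. For large $r$, one of them therefore
escapes to infinity before the second measurement. Without the repair
\eqref{eq:V}, no control law achieves the conclusion of the theorem.

\subsection{Second example with three inputs}

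Let $\U=[-1,1]^3$ and
\begin{equation*}
 \dot x=3x+2xu_1+2xu_2+(x-1)u_3.
\end{equation*}
Assumption~\ref{asm:clf} holds with $\kappa=(-1,-1,0)$. Here
$\beta_0=7x^2/2$, $\beta_1=\beta_2=2x^2$ and $\beta_3=x(x-1)$. Take
$r=3/4$, $r^\star=1/2$, $\eps=10^{-3}$ and $\hat x_0=1.001$. Then
$\V\subset[-2,2]$, where $(L_0,L_1,L_2,L_3)=(14,8,8,5)$ are Lipschitz
constants. This gives $\bar w=1/8$ and $\eps_{\min}=1/560$, so
\eqref{eq:hyp} holds.

At $\hat x_0$, no single input produces the required decay. Case~5.1 in the
proof of \cite[Thm.~1]{Schmidt2025} then keeps only $S=\{1,2,3\}$. Its term
is at most
\begin{equation*}
 \abs{\beta_3(\hat x_0)}/L_3<2.1\cdot10^{-4}<2\eps,
\end{equation*}
so the printed $\delta_0$ is negative. The omitted set $S=\{1,2\}$ has the
term $\hat x_0^2/60>2\eps_{\min}$, in agreement with
Lemma~\ref{lem:quotient}.

\section{Conclusion}\label{sec:concl}

With the two repairs above, the stabilization theorem of
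\cite{Schmidt2025} follows from one identity and one comparison argument,
for any number of inputs. The proof also provides a positive minimum
inter-execution time and a bound on the entrance time. The box structure of
$\U$ enters only through the identification of \eqref{eq:bareps} with the
maximal quotient. If $\bar\eps$ is defined as that maximum and $\bar L$ as
$\max_{\U}L$, the argument applies to every compact input set that contains
the origin.

\end{document}
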